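# About the Limit Laws of Weighted Trimmed Estimators with High Breakdown Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators that minimize a weighted sum of ordered losses are studied for independent, identically distributed data and a parameter of fixed dimension. The weights are nonnegative and may depend on the sample size. Apart from conditions on the extreme ranks they are arbitrary. All limit laws are found in two settings: linear regression with symmetric unimodal errors and regressors with all moments, and consistent weighted trimmed likelihood estimators in smooth nondegenerate unimodal models. In both settings one equation in the weights gives the exact rate, and one condition on the weights is necessary and sufficient for asymptotic normality. A convolution theorem shows that in regression with $q$-th power exponential errors, $q\ge1$, none of these weightings improves asymptotically on the unweighted trimmed likelihood with the same trimming proportion.

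*Mathematics Subject Classification:* Primary 62F12; Secondary 62F35, 62J05.

*Keywords:* Weighted trimmed likelihood, Least Median of Squares, Least Trimmed Squares, R-estimators, Cube root asymptotics, Convolution theorem.

## 1 Introduction

Many robust estimators minimize a function of the form

$$
D(\theta)=\sum_{j=1}^{k}w_jf_{(j)}(\theta),\qquad w_j\ge 0,\quad w_k>0, \tag{1}
$$

where $f_{(1)}(\theta)\le\dots\le f_{(n)}(\theta)$ are the ordered losses of $n$ observations. Examples are the Least Median of Squares (LMS) and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984) and the rank-based estimators of Hössjer (1994). With negative log densities as losses one obtains the Weighted Least Trimmed Estimator, WLTE($k$), of Vandev and Neykov (1998). The breakdown results of these authors involve the weights only through $k$. They left the asymptotic behaviour of the class open, and with it the question of what the weights do.

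The answer is known for special weights. A single nonzero weight gives the rate $n^{-1/3}$ and a nonnormal limit, see Kim and Pollard (1990) and Davies (1990, 1992). Equal weights, or weights generated by a sufficiently regular function, give the rate $n^{-1/2}$ and a normal limit, see Butler et al. (1993), Hössjer (1994), Mašíček (2004) and Čížek (2008, 2011). Zinde-Walsh (2002) obtains a normal limit by smoothing the LMS estimator. Zhou and Yuan (2026) treat related criteria in portfolio selection.

General weights present a specific difficulty. The criterion may have to be approximated with error $o(1/n)$, while the linearization of a sample quantile by Bahadur (1966) has an error of order $n^{-3/4}$, see Kiefer (1967). Irregular weights offer no smoothness with which to remove this error. We shall linearize each order statistic at a point predicted from lower ranks. The errors then become martingale differences, up to negligible terms, and they cancel whatever the weights are.

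In this paper a fixed proportion of the largest losses is trimmed, the weights of the lowest ranks are restricted, and the remaining weights are arbitrary. The following is proved:

- in linear regression with a regular symmetric unimodal error density and independent regressors with all moments, the exact rate $\delta_n$ solves
$$n\delta^4=\sum_{i,j}v_iv_j\,(\delta-|i-j|/n)_+,$$
where $\sum w_j=1$ and $v_j=w_j(j/n)^{q-1}$ for the loss $|r|^q$, $q\ge1$. Every limit law is that of the minimizer of an explicit Gaussian process with quadratic drift. All limit laws are normal if and only if the $v_j$ are locally flat in the sense of Definition 3;

- in the same model every limit law at the rate $n^{-1/2}$ has a fixed normal law as a convolution factor. For $q$-th power exponential errors the unweighted trimmed likelihood attains this law;

- in smooth nondegenerate unimodal models, correctly specified or not, the same rate equation and normality criterion hold with $v_j=w_j$ for a consistent WLTE($k$) whose weights are constant on a fixed proportion of the lowest ranks. The limit laws are again explicit.

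Section 2 contains the definitions and a limit theorem for weighted order statistics. Sections 3 and 4 deal with linear regression and Section 5 with general models. Theorem 1 is proved where it is stated, and the other proofs are collected in Section 6.

## 2 Definition of the rate and local flatness

We write $u_j=j/n$, and $C$ denotes positive constants that may change from line to line. Let $v_1,\dots,v_n\ge0$ be weights with sum $M$, and let $W_n$ be the measure with mass $v_j$ at $u_j$. For $h\ge0$ put

$$
V(h)=\int W_n([x,x+h))^2\,dx=\sum_{i,j}v_iv_j(h-|u_i-u_j|)_+ . \tag{2}
$$

The function $V$ is convex, and $\sqrt V$ is subadditive by Minkowski's inequality. For $0<h\le1\le N$ we have

$$
\frac{M^2h^2}{2}\le V(h)\le M^2h,\qquad \sum_{|u_i-u_j|\le Nh}v_iv_j\le\frac{V(2Nh)}{Nh}\le \frac{9NV(h)}{h}. \tag{3}
$$

Also $hV'(h)\le V(2h)-V(h)\le3V(h)$, so that $V(h)/h^3$ is nonincreasing. In the next three definitions one weight vector with $1/C\le M\le1$ is given for each $n$.

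**Definition 1.** The *rate* of the weights is the unique positive solution $\delta_n$ of $n\delta^4=V(\delta)$.

By (3), $n^{-1/2}/C\le\delta_n\le n^{-1/3}$.

**Definition 2.** Let $\Pi_n$ be the measure on $[0,1]\times[0,\infty)$ that gives, for each pair $(i,j)$, mass $v_iv_j/(n\delta_n^3)$ to the point $(u_i,|u_i-u_j|/\delta_n)$. The sequence of weights is *regular* if $W_n\to W$ weakly, $\Pi_n\to\Pi$ vaguely and $a_n=1/(\sqrt n\,\delta_n)\to a$.

By (3), every subsequence has a regular subsequence. Thus it is enough to find the limit laws along regular sequences.

**Definition 3.** The weights are *locally flat* if $4V(y\delta_n)-V(2y\delta_n)=o(V(\delta_n))$ for every $y>0$.

The name is explained by the identity

$$
4V(h)-V(2h)=\int\{W_n([x,x+h))-W_n([x+h,x+2h))\}^2dx. \tag{4}
$$

A centred Gaussian process $Z$ on $R^p$ has *variogram* $\Gamma$ if $Z(0)=0$ and $E(Z(s)-Z(t))^2=\Gamma(s-t)$. For positive definite $H$ we put

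$$
T(H,\Gamma)=\operatorname*{argmin}_t\{\tfrac12t^THt+Z(t)\}.
$$

Existence and uniqueness are shown in Lemma 1.

We turn to the basic limit theorem. Fix $0<\alpha<1/2$, $0\le\alpha_0\le\alpha$, a cube $B=[-R,R]^p$ and a sequence $1\le\lambda_n=n^{o(1)}$. Let $n^{-1/2}/C\le h\le Cn^{-1/5}$ and put

$$
m=\lceil nh\lambda_n\log n\rceil,\qquad \ell=m/n,\qquad e=(\ell\log n/n)^{1/2},\qquad I=[\alpha_0/2,\,1-\alpha/2].
$$

Note that $e=o(h)$. Let $Y,Y_1,\dots,Y_n$ be independent and identically distributed, and let $U(Y,t)$, $t\in B$, be real variables. All of these may depend on $n$. Write $1_u(t)$ for the indicator of $U(Y,t)\le u$, and

$$
\pi_{st}(u,u')=E\,(1_u(s)-1_u(t))(1_{u'}(s)-1_{u'}(t))\ge0 .
$$

The conditions are as follows.

**(A1)** $U(Y,0)$ is uniform on $(0,1)$, $E1_u(t)=u$ for $u\in I$, and $|U(Y,s)-U(Y,t)|\le Ch\lambda_n|s-t|$.

**(A2)** $\pi_{st}(u,u')\le Ch|s-t|(1+|u-u'|/h)^{-2}$ for $u,u'\in I\cap[\ell,1]$.

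**(A3)** There are continuous functions $\kappa_t$ on $I\times[0,\infty)$ such that, for all $s,t,N$,
$$\pi_{st}(u,u')/h-\kappa_{s-t}(u,|u-u'|/h)\to0$$
uniformly over $u,u'\in I\cap[\ell,1]$ with $|u-u'|\le Nh$.

Denote by $U_{(j)}(t)$ the order statistics of the $U(Y_i,t)$, let $U_{(j)}=U_{(j)}(0)$, and put

$$
S(t)=\sum_jv_j\{U_{(j)}(t)-U_{(j)}\}.
$$

**Theorem 1.** Let (A1) and (A2) hold, let $v_j=0$ unless $\max(2m,\alpha_0n)<j\le(1-\alpha)n$, and let $\Delta>0$ satisfy $V(h)\le Cn\Delta^2$.

(i) For $y\ge1$, $P(\sup_B|S|>y\Delta)\le C/y+C/n$. Outside an event of probability $C/n$,

$$
\sup_B|U_{(j)}(t)-U_{(j)}|\le Ce\quad(\alpha_0n<j\le(1-\alpha)n),\qquad |U_{(j)}-u_j|\le C\Big(\frac{u_j\log n}{n}\Big)^{1/2}\quad(j>m). \tag{5}
$$

The constants are uniform in $h$ and in the weights.

(ii) Assume also (A3). Let the measures with masses $hv_iv_j/(n\Delta^2)$ at $(u_i,|u_i-u_j|/h)$ converge vaguely to $\Pi$. Then $S/\Delta$ converges in law, in the uniform norm on $B$, to the Gaussian process $Z$ with variogram $\int\kappa_t\,d\Pi$.

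(iii) In addition let $\zeta$ be a bounded function with $\operatorname{Var}\zeta(Y)$ convergent. Suppose that $E[\zeta(Y)(1_u(0)-1_u(t))]/h\to t^T\vartheta(u)$ uniformly on $I\cap[\ell,1]$, with $\vartheta$ continuous, and that $h(\sqrt n\Delta)^{-1}\sum v_j\vartheta(u_j)\to\vartheta_*$. Then $n^{-1/2}\sum(\zeta(Y_i)-E\zeta)$ converges together with $S/\Delta$. The limit is jointly Gaussian with $Z$ and has covariance $t^T\vartheta_*$ with $Z(t)$.

**Proof.** We use two facts on square integrable martingales that start at zero. If the jumps are at most $J$ in size, the event that the terminal value exceeds $z$ in modulus while the predictable variation is at most $v$ has probability at most $2\exp\{-z^2/(2v+2Jz)\}$ (van de Geer 1995, Lemma 2.1). If the jump bounds tend to zero and the terminal predictable variations converge in probability to a constant, the terminal values are asymptotically normal with that variance (Liptser and Shiryaev 1989, Chapter 5).

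*Step 1: linearization.* Let $n$ be large, so that $|U(Y,t)-U(Y,0)|\le\ell/10$. By (3),

$$
Mh\le C\sqrt n\,\Delta,\qquad M_*^2:=\sum_{|i-j|\le m}v_iv_j\le n^{1+o(1)}\Delta^2/h. \tag{6}
$$

Let $B_l$ be the grid of mesh $2^{-l}R$ in $B$, and let $L=\lceil3\log_2n\rceil$. The order statistics inherit the Lipschitz bound in (A1). Hence it suffices to consider the $O(n^{3p})$ points $t\in B_L$.

Let $F_t$ be the empirical distribution function of the $U(Y_i,t)$. Apply Bernstein's inequality on a grid of mesh $1/n$ in $u$ and use monotonicity. This gives an event $\Omega$ of probability at least $1-n^{-3p-4}$ on which

$$
|F_t(u')-F_t(u)-(u'-u)|\le C\Big(\frac{|u'-u|\log n}{n}\Big)^{1/2}+\frac{C\log n}{n},\qquad |F_t(u)-F_0(u)|\le Ce \tag{7}
$$

for all $t\in B_L$ and $u,u'\in I$. For $t=0$ it holds on all of $[0,1]$. Inverting (7) gives (5).

Divide the ranks into blocks $lm<j\le(l+1)m$, $l\ge2$. For $j$ in block $l$ put

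$$
A_l=U_{((l-1)m)},\qquad z_j=A_l+\{j-(l-1)m\}/n .
$$

Then $A_l+\ell<z_j\le A_l+2\ell$. On $\Omega$ we have $U_{(j)}(t)=z_j+O(e)$. A second use of (7) gives $U_{(j)}(t)-z_j=u_j-F_t(z_j)+O((e\log n/n)^{1/2})$. Therefore the remainders

$$
R_j=U_{(j)}(t)-U_{(j)}-\{F_0(z_j)-F_t(z_j)\}
$$

satisfy $|R_j|\le r:=m^{1/4}n^{-1}\log n$ on $\Omega$.

*Step 2: the remainders cancel.* Order the observations by $U(Y_i,0)$, and let $\mathcal F_i$ be generated by the first $i$ of them. Given $\mathcal F_{(l-1)m}$, the others form an independent sample from the law of $Y$ given $U(Y,0)>A_l$.

Suppose that $I_l=[A_l+\ell/10,A_l+3\ell]$ lies in $I$, and let $u\in I_l$. The event $U(Y,0)\le A_l$ implies $U(Y,t)\le u$. Hence

$$
P\{U(Y,t)\le u\mid U(Y,0)>A_l\}=(u-A_l)/(1-A_l).
$$

Thus $nF_t(u)-(l-1)m$ has a conditional binomial law *that does not depend on $t$*. It follows that the conditional laws of $F_t(z_j)$, and of the point of $I_l$ nearest to $U_{(j)}(t)$, do not depend on $t$ either.

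In $R_j$ replace both order statistics by their nearest points in $I_l$, and replace $R_j$ by zero if $I_l\not\subset I$. The new variable is bounded by 2, has conditional mean zero, and equals $R_j$ on $\Omega$.

Let $X_l$ and $M_l$ be the sums of $v_jR_j$ and of $v_j$ over block $l$. Let $X_l^*$ be $X_l$ times the indicator of

$$
U_{((l+1)m)}<A_l+2.2\ell,\qquad U_{((l+2)m)}>A_l+2.5\ell,\qquad |X_l|\le M_lr .
$$

Under the first two inequalities the observations of rank above $(l+2)m$ do not affect $X_l$. So $X_l^*$ is $\mathcal F_{(l+2)m}$-measurable. It equals $X_l$ on $\Omega$, and therefore

$$
E\,|E(X_l^*\mid\mathcal F_{(l-1)m})|\le CM_ln^{-3p-4}.
$$

By Markov's inequality the moduli of these conditional means sum to at most $Mn^{-2}=o(\Delta)$ for all $t\in B_L$, except with probability $C/n$.

The centred $X_l^*$ are martingale differences along each residue class of $l$ modulo 3, and $\sum M_l^2\le M_*^2$. By Azuma's inequality and (6), except with probability $C/n$, their sum is bounded for all $t\in B_L$ by

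$$
CrM_*\log n\le n^{o(1)}(nh)^{-1/4}\Delta=o(\Delta).
$$

Thus $S(t)=\sum v_j\{F_0(z_j)-F_t(z_j)\}+o(\Delta)$ uniformly.

*Step 3: the main term.* Regard $Y_i$ as a mark revealed at time $U(Y_i,0)$. This point process has compensator $nX(u)\,du\,P(dy\mid U(Y,0)=u)$, where $X(u)=(1-F_0(u-))/(1-u)$. The main term equals $n^{-1}\sum_iJ_t(Y_i)$, with

$$
J_t(y)=\sum_jv_j\big[1\{U(y,0)\le z_j\}-1\{U(y,t)\le z_j\}\big].
$$

At time $u=U(y,0)$ only indices with $|z_j-u|\le\ell/10$ contribute. For these $A_l<u$, so the integrand is predictable.

On $\Omega$, $|z_i-z_j|\le\ell/5$ implies $|i-j|\le m$, and $|i-j|\le m$ implies

$$
z_i-z_j=u_i-u_j+O(e)=u_i-u_j+o(h). \tag{8}
$$

Set the integrand to zero at those times $u$ at which the indices with $|z_j-u|\le\ell/10$ have total weight above $M_*$. This change is predictable and has no effect on $\Omega$. Let $\mathcal M(t)$ be the compensated integral divided by $n$. Its jumps are at most $M_*/n\le\Delta n^{-1/5}$.

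On $\Omega$ we have $X=1+o(1)$ on $[0,1-\alpha/2]$, and $X$ oscillates by $O(e)$ over intervals of length $\ell$. For fixed $z$, the variable $1_z(0)-1_z(t)$ has mean zero and absolute mean at most $Ch$. The compensator of the main term is therefore $O(Mhe)=o(\Delta)$, by (6). So $S=\mathcal M+o(\Delta)$ uniformly, except with probability $C/n$.

On $\Omega$ the predictable variation of $\mathcal M(s)-\mathcal M(t)$ is

$$
(1+o(1))\,n^{-1}\sum_{i,j}v_iv_j\pi_{st}(z_i,z_j). \tag{9}
$$

Only pairs with $|z_i-z_j|\le\ell/5$ contribute. Split them dyadically according to $|u_i-u_j|/h$, and use (A2), (8) and (3). This bounds (9) by $C\Delta^2|s-t|$, and it bounds the part with $|u_i-u_j|>Nh$ by $C\Delta^2/N$.

Join each point of $B_l$ to a nearest point of $B_{l-1}$, where $B_{-1}=\{0\}$. There are at most $C2^{pl}$ links at level $l$. The probability that $\Omega$ occurs and the increment of $\mathcal M$ along a given link exceeds $\Delta(y2^{-l/4}+n^{-1/6})$ in modulus is at most

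$$
2\exp\{-\min(y^22^{l/2},n^{1/30})/C\}.
$$

Summing over all links with $l\le L$ proves (i). Summing over the high levels only proves asymptotic equicontinuity of $S/\Delta$.

*Step 4: the limit.* By (A3), (8) and the bound for distant pairs, (9) divided by $\Delta^2$ converges in probability to $\int\kappa_{s-t}\,d\Pi$. Polarization gives the covariations. The martingale central limit theorem, applied to linear combinations at dyadic points, proves (ii).

For (iii) let $\bar\zeta(u)=E[\zeta(Y)\mid U(Y,0)>u]$. The sum $\sum(\zeta(Y_i)-E\zeta)$ is the terminal value of its Doob martingale, which is the compensated integral of $\zeta(y)-\bar\zeta(u)$; compare Efron and Johnstone (1990). The function $\bar\zeta$ is Lipschitz on $[0,1-\alpha/2]$, so $E[\bar\zeta(U(Y,0))(1_z(0)-1_z(t))]=O(h\ell)$. The covariation of the two normalized martingales is therefore $h(\sqrt n\Delta)^{-1}\sum v_jt^T\vartheta(u_j)+o_P(1)$. The same central limit theorem applies. **Q.E.D.**

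## 3 Limit laws in the linear regression model

Let $y_i=x_i^T\beta_0+\varepsilon_i$, and let $\hat\beta$ be any measurable minimizer of (1) for the losses $\rho(|y_i-x_i^T\beta|)$. We assume the following.

**(R1)** The pairs $(x_i,\varepsilon_i)$ are independent copies of $(x,\varepsilon)$. The vector $x\in R^p$ is independent of $\varepsilon$ and has all moments, and $\Sigma=Exx^T$ is nonsingular. The error has a symmetric Lipschitz density $\phi$, which is continuously differentiable on $[0,\infty)$ with $\phi'<0$ on $(0,\infty)$.

**(R2)** $\rho(0)=0$ and $\rho'(r)=r^b\rho_1(r)$, where $b\ge0$ and $\rho_1$ is positive and continuously differentiable on $[0,\infty)$.

**(R3)** $\sum w_j=1$, $k\le(1-\alpha)n$ and $\sum_{j\ge\alpha n}w_j\ge\alpha$ for some $\alpha\in(0,1/2)$. Moreover $\sum w_ju_j^{-b'}\le C$ for some $b'\ge0$ with $b+b'>1/2$.

The last requirement is automatic for squared residuals. For every $b$ it holds if $w_j\le C/n$ for $j\le\alpha n$. Discrete regressors, and hence replications, are allowed.

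Let $Q$ be the quantile function of $|\varepsilon|$, and put

$$
g(u)=2\phi(Q(u)),\qquad \psi(u)=-\frac{\phi'(Q(u))}{\phi(Q(u))},\qquad c(u)=\frac{\rho'(Q(u))}{u^bg(u)} .
$$

The function $c$ extends to a positive continuous function on $[0,1)$. Definitions 1–3 are now applied to $v_j=w_ju_j^b$.

**Theorem 2.** Let (R1)–(R3) hold.

(i) Both $|\hat\beta-\beta_0|/\delta_n$ and its reciprocal are bounded in probability.

(ii) Along every regular sequence $(\hat\beta-\beta_0)/\delta_n$ converges in law to $T(H,\Gamma)$, where

$$
H=\Big(\int cg\psi\,dW\Big)\Sigma,\qquad \Gamma(t)=\int c(u)^2\,E\big(g(u)|x^Tt|-y\big)_+\,\Pi(du,dy).
$$

(iii) All limit laws of $(\hat\beta-\beta_0)/\delta_n$ are normal if and only if the weights $v_j$ are locally flat.

Neither the rate nor the normality criterion depends on the law of the errors or of the regressors.

As an example, let $k/n\to\tau\in[1/2,1)$ and let $w_j$ be proportional to $\min(k+1-j,\,k/2)^{-\gamma}$ for $j\le k$. For squared residuals, $\gamma=0$ gives the LTS estimator and $\gamma\to\infty$ gives the least quantile of squares. Integration of (2) for $n^{-2/3}\le h\to0$ gives the following.

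| $\gamma$ | $V(h)$ is asymptotically proportional to | order of $\delta_n$ | limit law |
|---|---|---|---|
| $0\le\gamma<1/2$ | $h^2$ | $n^{-1/2}$ | normal |
| $\gamma=1/2$ | $h^2\log(1/h)$ | $(\log n/n)^{1/2}$ | normal |
| $1/2<\gamma<1$ | $h^{3-2\gamma}$ | $n^{-1/(1+2\gamma)}$ | not normal |
| $\gamma>1$ | $h$ | $n^{-1/3}$ | not normal |

In the last two rows $\Pi$ is concentrated on $u=\tau$. In the third row $\Gamma(t)$ is proportional to $E|x^Tt|^{3-2\gamma}$, so for $p=1$ the process $Z$ is a fractional Brownian motion. In the fourth row $\Gamma(t)$ is proportional to $E|x^Tt|$, as in Kim and Pollard (1990). Thus every exponent between $1/3$ and $1/2$ occurs with one and the same $k$.

**Remark 1.** The rate does not decide normality. The second row is normal but slower than $n^{-1/2}$. On the other hand, weights proportional to $2+\cos(j/\sqrt n)$, $j\le k$, have rate of order $n^{-1/2}$. By (4) with $h=\pi/\sqrt n$ they are not locally flat.

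## 4 Efficiency and simultaneous estimation of the scale with q-th power exponential errors

Mašíček (2004) studied the best choice of a regular weight function. Theorem 2 allows a comparison of all weights, including those with nonnormal limits. Put $I_\tau=\int_0^\tau\psi(u)^2du$.

Of particular interest is the density proportional to $\sigma^{-1}\exp(-|\varepsilon/\sigma|^q/2)$, $1\le q<\infty$, which satisfies (R1). Here the WLTE($k$) of $(\beta,\sigma)$ minimizes $D(\beta)/(2\sigma^q)+\log\sigma$, with $\rho(r)=r^q$. So it consists of $\hat\beta$ and $\hat\sigma=\{qD(\hat\beta)/2\}^{1/q}$.

**Theorem 3.** Let (R1)–(R3) hold, let the sequence of weights be regular, and let $k/n\to\tau$.

(i) If $a=0$, then $\sqrt n|\hat\beta-\beta_0|\to\infty$ in probability. If $a>0$, then the limit law of $\sqrt n(\hat\beta-\beta_0)$ is the convolution of $N(0,I_\tau^{-1}\Sigma^{-1})$ with a probability measure.

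(ii) For $q$-th power exponential errors, $\rho(r)=r^q$ and $w_1=\dots=w_k$, the limit law is $N(0,I_\tau^{-1}\Sigma^{-1})$.

(iii) For these errors and this $\rho$, whether or not the weights are equal, $\sqrt n\{\hat\sigma^q-\frac q2\sum w_jQ(u_j)^q\}$ converges in law to $\frac q2\int c\,\mathbb B\,dW$. Here $\mathbb B$ is a Brownian bridge, independent of the limit of $(\hat\beta-\beta_0)/\delta_n$.

For Gaussian errors and $\tau=1/2$ the bound is the efficiency of about 7% of the LTS estimator. No function $\rho$ and no weights satisfying (R2) and (R3) improve on it. Part (iii) shows that the scale estimator, with the stated centring, keeps the rate $n^{-1/2}$ and a normal limit however irregular the weights are.

## 5 Weighted trimmed likelihood in smooth models

Let $Y_1,\dots,Y_n$ be independent copies of $Y\in R^d$, and let $\hat\theta$ minimize (1) for the losses $f(Y_i,\theta)$, $\theta\in R^p$. For the WLTE($k$), $f$ is a negative log density, but the law of $Y$ need not belong to the model. Let $Q(\theta,\cdot)$ be the quantile function of $f(Y,\theta)$. Definitions 1–3 are now applied to $v_j=w_j$.

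**(M1)** $Y$ has a positive $C^\infty$ density. For $\theta$ in a neighbourhood of $\theta_0$, the function $f$ is $C^\infty$ in $(y,\theta)$, and for each $z$ the sets $\{y:f(y,\theta)\le z\}$ lie in a common compact set. The gradient $\nabla_yf(y,\theta_0)$ vanishes at only one point.

Let $U$ be the probability integral transform of $f(Y,\theta_0)$, and let $g(u)$ be the density of $f(Y,\theta_0)$ at $Q(\theta_0,u)$. Split the score as

$$
\nabla_\theta f(Y,\theta_0)=\mu(U)+\eta,\qquad \mu(u)=E[\nabla_\theta f(Y,\theta_0)\mid U=u].
$$

**(M2)** $P(\eta\ne0\mid U=u)>0$ for every $u\in(0,1)$.

**(M3)** $\sum w_j=1$, $k\le(1-\alpha)n$ and $w_1=\dots=w_{\lceil\alpha n\rceil}$ for some $\alpha\in(0,1/2)$, and $W_n\to W$ weakly.

**(M4)** The function $\int Q(\theta,u)W(du)$ has a local minimum at $\theta_0$ with positive definite Hessian $H$, and $\hat\theta\to\theta_0$ in probability.

The common weight in (M3) may be zero, so both the least median and the least trimmed likelihood estimators are included. Let $\omega=\lim nw_1$. Let $\theta_n$ be the minimizer near $\theta_0$ of

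$$
\bar D_n(\theta)=\sum_jnw_j\int_{u_{j-1}}^{u_j}Q(\theta,u)\,du ,
$$

and put

$$
\zeta_0(u)=\omega\,\mu(\min(u,\alpha))+\int_{[\alpha,u)}\mu'\,dW .
$$

**Theorem 4.** Let (M1)–(M4) hold.

(i) Both $|\hat\theta-\theta_n|/\delta_n$ and its reciprocal are bounded in probability.

(ii) Along every regular sequence $(\hat\theta-\theta_n)/\delta_n$ converges in law to $T(H,\Gamma)$, where

$$
\Gamma(t)=\int \frac{E\big[(g(u)|\eta^Tt|-y)_+\mid U=u\big]}{g(u)^2}\,\Pi(du,dy)+a^2\operatorname{Var}\{t^T\zeta_0(U)\}. \tag{10}
$$

(iii) All limit laws of $(\hat\theta-\theta_n)/\delta_n$ are normal, possibly singular, if and only if the weights are locally flat.

For the multivariate normal likelihood, (M1) and (M2) hold whenever the data have a smooth positive density. Under (M4) the theorem then covers the Minimum Volume Ellipsoid and Minimum Covariance Determinant estimators together with all other weightings that satisfy (M3).

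**Remark 2.** Consistency is proved in Theorem 2 but assumed in Theorem 4. Neither theorem covers $k/n\to1$ or discrete responses, such as those of grouped logistic regression.

## 6 Appendix

Three lemmas are common to all the remaining proofs. The first uses a shift argument known from Groeneboom (1989). Cattaneo et al. (2025) prove a stronger continuity property of the minimizer under an additional Cameron–Martin condition on the drift.

**Lemma 1.** Let $\Gamma$ be a variogram with $\Gamma(t)\le C|t|$ for $|t|\le1$. Then $T=T(H,\Gamma)$ exists and is unique almost surely, and:

(a) $T$ has no atoms unless $\Gamma\equiv0$;

(b) $\Gamma(rt)/r^2$ tends to a quadratic form $t^TAt$ as $r\to\infty$, and $N(0,H^{-1}AH^{-1})$ is a convolution factor of the law of $T$;

(c) $T$ is normal if and only if $\Gamma(2t)=4\Gamma(t)$ for all $t$.

**Proof of Lemma 1.** As $\sqrt\Gamma$ is subadditive, $\Gamma(t)\le C(|t|+|t|^2)$. Dudley's bound gives continuous paths and $E\sup_{|t|\le r}|Z(t)|\le Cr$ for $r\ge1$. By Borell's inequality, for each $\epsilon>0$ and large $r$,

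$$
P\Big(\sup_{|t|\le2r}|Z(t)|>\epsilon r^2\Big)\le2\exp\Big\{-\epsilon^2r^4\big/\big(8\sup_{|t|\le2r}\Gamma(t)\big)\Big\}. \tag{11}
$$

Hence $Z(t)=o(|t|^2)$ almost surely, and a minimizer exists.

The minimum of $\frac12t^THt+Z(t)-z^Tt$ is a concave function of $z$. It is differentiable at almost every $z$, and there the minimizer is unique. The substitution $t=H^{-1}z+s$ and the stationarity of the increments show that the probability of uniqueness does not depend on $z$. So it equals one.

(a) Fix $t_0$, choose $t_1$ with $\Gamma(t_1)>0$, and let $z(s)=Z(t_0+st_1)-Z(t_0)$. Call a point a corner of a function if the lower right derivative there exceeds the upper left derivative. A corner becomes a strict local minimum after subtraction of a linear function with rational slope. So there are at most countably many corners. By stationarity and Fubini's theorem, $0$ is almost surely not a corner of $z$.

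Let $N=\int z(s)\varphi(s)\,ds$, where $\varphi$ is smooth with compact support and integral zero. Up to an additive constant, $\operatorname{Cov}(z(s),N)$ equals $-\frac12\int\Gamma((s-s')t_1)\varphi(s')\,ds'$, which is smooth in $s$. Since $\Gamma(st_1)$ is not affine in $s$, we can choose $\varphi$ so that the derivative at $0$ is not zero. Then $z=z_1+Nz_2$, where $z_1$ is independent of $N$ and $z_2$ is smooth and nonrandom with $z_2'(0)\ne0$.

Fix $z_1$. If $t_0$ minimized the criterion on the line $t_0+st_1$ for two values of $N$, then $0$ would be a corner of $z_1$, and hence of $z$. So for almost every $z_1$ at most one value of $N$ is possible, and $P(T=t_0)=0$.

(b) By the Lévy–Khintchine formula (Berg and Forst 1975, §18), $\Gamma(t)=t^TAt+\Gamma_0(t)$, where $A$ is nonnegative definite and $\Gamma_0$ is a variogram with $\Gamma_0(t)=o(|t|^2)$ at infinity. So $Z$ is, in law, the sum of a random linear function and an independent process with variogram $\Gamma_0$. The substitution above shows that $T$ is distributed as the sum of independent vectors $N(0,H^{-1}AH^{-1})$ and $T_0=T(H,\Gamma_0)$.

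(c) The identity $\Gamma(2t)=4\Gamma(t)$ holds for all $t$ exactly when $\Gamma_0\equiv0$, and then $T$ is normal. Conversely, if $T$ is normal, then $T_0$ is normal by Cramér's decomposition theorem. Summing (11) for $\Gamma_0$ over dyadic shells gives $r^{-2}\log P(|T_0|>r)\to-\infty$. So $T_0$ is constant, and $\Gamma_0\equiv0$ by (a). **Q.E.D.**

**Lemma 2.** Consider a regular sequence of weights. Let $c(u)>0$, and let $\xi_u$ be random vectors that are not almost surely zero, with $c$ and the law of $\xi_u$ measurable in $u$. Suppose that

$$
\Gamma(t)=\int c(u)^2E(|\xi_u^Tt|-y)_+\,\Pi(du,dy)
$$

is finite. Then $\Gamma\not\equiv0$, and $\Gamma(2t)=4\Gamma(t)$ holds for all $t$ if and only if the weights are locally flat. If $a>0$, then $W$ has a square integrable density $W'$ and

$$
\Gamma(t)\ge a^2\int c(u)^2E(\xi_u^Tt)^2\,W'(u)^2du .
$$

**Proof of Lemma 2.** By (3), $(1+y)^{-2}$ is $\Pi$-integrable. So we may disintegrate $\Pi(du,dy)=\nu(du)\Pi_u(dy)$ with $\nu$ finite. The functions $V_u(s)=\int(s-y)_+\Pi_u(dy)$ are continuous for $\nu$-almost all $u$, and

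$$
\Gamma(t)=\int c(u)^2\,EV_u(|\xi_u^Tt|)\,\nu(du). \tag{12}
$$

For continuous $\varphi\ge0$ let $V^\varphi$ be the function (2) for the weights $v_j\varphi(u_j)^{1/2}$. Vague convergence gives

$$
V^\varphi(s\delta_n)/V(\delta_n)\to\int\varphi(u)V_u(s)\,\nu(du). \tag{13}
$$

In particular $\int V_u(1)\,d\nu=1$, so that $\Gamma\not\equiv0$ by (12).

By (4) and (13), $d_u(s)=4V_u(s)-V_u(2s)$ is nonnegative for all $s$ and almost all $u$. Thus local flatness means that $d_u\equiv0$ for almost all $u$. By (12) this implies $\Gamma(2t)=4\Gamma(t)$. Conversely, that identity implies that for almost all $u$ we have $d_u(|\xi^Tt|)=0$ for all rational $t$ and all $\xi$ in the support of $\xi_u$. The support contains a nonzero vector, so $d_u\equiv0$.

Finally, the left side of (13) equals $a_n^2s^2V^\varphi(h)/h^2$ with $h=s\delta_n$. Here $V^\varphi(h)/h^2$ is the squared $L^2$ norm of the density of a measure that converges weakly to $\varphi^{1/2}W$. If $a>0$, weak compactness and lower semicontinuity in $L^2$ show that $W'\in L^2$ exists and that $V_u(s)\,\nu(du)\ge a^2s^2W'(u)^2du$. Use this for rational $s$, extend it by continuity, and insert it in (12). **Q.E.D.**

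**Lemma 3.** Let $\hat\theta$ minimize $D$, with $P(|\hat\theta-\theta_n|\le n^{-1/5})\to1$, and let $\delta_n$ be the rate of weights $v_j$. Suppose that for each cube $B$ and each $h=2^l\delta_n\le2n^{-1/5}$, $l\ge0$,

$$
D(\theta_n+ht)-D(\theta_n)=S_h(t)+hn^{-1/2}t^TL_n+\tfrac12h^2t^THt+o(h^2) \tag{14}
$$

outside an event of probability $C/n$, uniformly in $t\in B$ and $h$. Here $H$ is positive definite, $L_n=O_P(1)$, and $S_h$ is a process as in Theorem 1 with weights at most $Cv_j$.

If $S_{\delta_n}(t)/\delta_n^2+a_nt^TL_n$ converges in law on every cube to a Gaussian process whose variogram $\Gamma$ is as in Lemma 1, then $(\hat\theta-\theta_n)/\delta_n\to T(H,\Gamma)$ in law. Moreover $D(\hat\theta)-D(\theta_n)=O_P(\delta_n^2)$.

**Proof of Lemma 3.** We have $V(h)\le4^lV(\delta_n)=n(h\delta_n)^2$. So Theorem 1 applies with $\Delta=h\delta_n$. If $h/2<|\hat\theta-\theta_n|\le h$ and (14) holds, then

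$$
2^l/C\le\sup_{|t|\le1}|S_h(t)|/\Delta+|L_n| .
$$

On the event $|L_n|\le K$, and for $l$ large in terms of $K$, this has probability at most $C2^{-l}+C/n$. There are $O(\log n)$ values of $l$, so $(\hat\theta-\theta_n)/\delta_n$ is tight. Tight minimizers of processes that converge in law uniformly on compacts converge to the unique minimizer of the continuous limit (van der Vaart and Wellner 1996, Theorem 3.2.2). The last claim follows from (14). **Q.E.D.**

**Proof of Theorem 2.** By passing to subsequences we may assume that the weights are regular. Let $G_z$ be the distribution function of $|\varepsilon-x^Tz|$, let $Q_z$ be its inverse, and let $G=G_0$.

*A first bound.* We have

$$
P(|\varepsilon|\le r)-P(|\varepsilon-y|\le r)=\int_0^{|y|}\{\phi(r-s)-\phi(r+s)\}\,ds .
$$

Hence $G_z\le G$. Since $\Sigma$ is nonsingular, also $G-G_z\ge\min(1,|z|^2)/C$ on each compact subset of $(0,\infty)$. The sets $\{|\varepsilon-x^Tz|\le r\}$ form a Vapnik–Chervonenkis class, so their empirical probabilities are uniformly within $O_P(n^{-1/2})$ of $G_z(r)$.

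Let $r_j(z)$ be the $j$-th ordered absolute residual at $\beta_0+z$. It follows that, uniformly in $z$ and $j\le k$,

$$
G(r_j(z))\ge G(r_j(0))+1\{j\ge\alpha n\}\min(1,|z|^2)/C-O_P(n^{-1/2}).
$$

The increasing function $\rho\circ Q$ is Lipschitz on $[0,1-\alpha/2]$, and its derivative is bounded away from zero on $[\alpha/2,1-\alpha/2]$. By (R3),

$$
D(\beta_0+z)-D(\beta_0)\ge\min(1,|z|^2)/C-O_P(n^{-1/2}).
$$

So a minimizer exists with probability tending to one, and $\hat\beta-\beta_0=O_P(n^{-1/4})$.

*Conditions (A1)–(A3).* Since $x$ has all moments, there is $\lambda_n=n^{o(1)}$ with $nP(|x|>\lambda_n)\to0$. We may therefore replace the law of $x$ by its conditional law given $|x|\le\lambda_n$. The moments of this law converge to the original ones. Put $Y=(x,\varepsilon)$ and

$$
U(Y,t)=G_{ht}(|\varepsilon-hx^Tt|).
$$

This variable is uniform for each $t$, and $r_j(ht)=Q_{ht}(U_{(j)}(t))$.

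As $\phi$ is Lipschitz, $\nabla_zG_z(r)=E\,x\{\phi(r+x^Tz)-\phi(r-x^Tz)\}=O(|z|)$. Thus $Q_{ht}-Q=O(h^2)$ on $[0,1-\alpha/4]$, and

$$
|U(Y,s)-U(Y,t)|\le Ch(1+|x|)|s-t| .
$$

This gives (A1).

Given $x$, the variable $U(Y,s)$ has a bounded density on $[0,1-\alpha/4]$. If both $u$ and $u'$ lie between $U(Y,s)$ and $U(Y,t)$, then $|U(Y,s)-u|\le Ch(1+|x|)|s-t|$ and $|u-u'|\le Ch(1+|x|)$. So (A2) follows from $E|x|^3<\infty$.

Let $\tilde x=x\operatorname{sign}\varepsilon$, which is independent of $|\varepsilon|$. For $u\ge\ell$ we have $h|x^Tt|=o(Q(u))$. Hence $U(Y,t)\le u$ is equivalent to $|\varepsilon|\le Q_{ht}(u)+h\tilde x^Tt$. The values of $|\varepsilon|$ counted in $\pi_{st}(u,u')$ therefore form an interval near $Q(u)$ of length

$$
\big(h|x^T(s-t)|-|Q(u)-Q(u')|\big)_++O(h^2).
$$

This gives (A3) with $\kappa_t(u,y)=E(g(u)|x^Tt|-y)_+$.

*The expansion.* We take $\alpha_0=0$ and work on the event (5). The ranks $j\le2m$ have total weight at most $C\ell^{b'}$. Their residuals are $O(\ell)$ and change by $O(e+h^2)$. So they contribute $O(\ell^{b+b'}(e+h^2))$ to $D(\beta_0+ht)-D(\beta_0)$. This is $o(h^2)$, because $b+b'>1/2$ and $h\ge n^{-1/2}/C$.

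For $j>2m$ we first replace $Q_{ht}$ by $Q$. Taylor's formula gives $G_{ht}(r)-G(r)=\phi'(r)h^2t^T\Sigma t+o(h^2)$, uniformly for bounded $r\ge\ell/C$. Hence

$$
Q_{ht}(u)-Q(u)=\tfrac12\psi(u)h^2t^T\Sigma t+o(h^2),\qquad \ell\le u\le1-\alpha/2 .
$$

Since $w_j\rho'(Q(u_j))=c(u_j)g(u_j)v_j$, this replacement contributes $\frac12h^2t^THt+o(h^2)$.

Next, $|(\rho\circ Q)''(u)|\le Cu^{b-1}$. By (5),

$$
\rho(Q(U_{(j)}(t)))-\rho(Q(U_{(j)}))=c(u_j)u_j^b\{U_{(j)}(t)-U_{(j)}\}+O\big(u_j^{b-1/2}e(\log n/n)^{1/2}\big).
$$

By (R3), $\sum w_ju_j^{b-1/2}\le C$. So the errors sum to $O(\ell^{1/2}\log n/n)=o(h^2)$. This proves (14) with $L_n=0$ and with weights $c(u_j)v_j1\{j>2m\}$ in $S_h$.

For $h=\delta_n$ and $\Delta=\delta_n^2$, the measures in Theorem 1(ii) converge to $c^2\Pi$. Indeed, on bounded sets the pairs that involve a rank $j\le2m$ have mass at most $C\ell^{2(b+b')}/(n\delta_n^3)\to0$. Theorem 1 and Lemma 3 now give (ii). By Lemma 2, $\Gamma\not\equiv0$, so Lemma 1(a) gives (i). Lemmas 1(c) and 2 give (iii). **Q.E.D.**

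**Proof of Theorem 3.** (i) For $a=0$ use Theorem 2(i). For $a>0$ put $\lambda=cgW'$. Lemma 2 gives $\Gamma(t)\ge a^2(\int\lambda^2)\,t^T\Sigma t$. So the matrix in Lemma 1(b) satisfies $A\ge a^2(\int\lambda^2)\Sigma$. Also $H=(\int_0^\tau\lambda\psi)\Sigma$. The Cauchy–Schwarz inequality gives

$$
H^{-1}AH^{-1}\ge a^2I_\tau^{-1}\Sigma^{-1}.
$$

The limit of $\sqrt n(\hat\beta-\beta_0)$ is $T(H,\Gamma)/a$, and the claim follows from Lemma 1(b).

(ii) For equal weights $a>0$ and $\Pi(du,dy)=2a^2W'(u)^2du\,dy$. So $\Gamma(t)=a^2(\int\lambda^2)\,t^T\Sigma t$. On $[0,\tau]$ the function $\lambda=\rho'(Q)/\tau$ is proportional to $\psi$. Thus the limit is normal and the last inequality is an equality.

(iii) By Lemma 3, $D(\hat\beta)-D(\beta_0)=O_P(n^{-2/3})$. Since $\rho\circ Q$ is continuously differentiable,

$$
\sqrt n\Big\{D(\beta_0)-\sum w_jQ(u_j)^q\Big\}=-\int c(u)\sqrt n\,\{F_0(u)-u\}\,W(du)+o_P(1).
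$$

The right side is a normalized sum of a bounded function of the $U(Y_i,0)$. For a continuous function of $U(Y,0)$, Theorem 1(iii) holds with $\vartheta=0$. Indeed, $1_u(0)-1_u(t)$ has mean zero and absolute mean $O(h)$, and it vanishes when $|U(Y,0)-u|>\ell/10$. Approximation in $L^2$ by continuous functions gives the joint convergence and the independence. **Q.E.D.**

**Proof of Theorem 4.** We may again assume that the weights are regular. Let $G_\theta$ be the distribution function of $f(Y,\theta)$.

By (M1), the level sets of $f(\cdot,\theta_0)$ above its minimum are compact regular hypersurfaces. Use $f$ as a local coordinate and take a partition of unity. For $u$ in a compact subset of $(0,1)$ and $\theta$ near $\theta_0$, this shows that $G_\theta$ and $Q(\theta,u)$ are jointly smooth in their arguments, that $g>0$, and that $\nabla_\theta Q(\theta_0,u)=\mu(u)$. It also shows that the law of $Y$ given $f(Y,\theta)=Q(\theta,u)$ is weakly continuous in $(\theta,u)$.

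*Splitting the criterion.* Choose $Q(\theta_0,\alpha/2)<z_1<z_2<Q(\theta_0,\alpha)$. Take a smooth nondecreasing function $\chi$ with $\chi=0$ below $z_1$ and $\chi(z)=z-z_*$ above $z_2$, for some constant $z_*$. Put $\chi_1(z)=z-z_*-\chi(z)$ and $\tilde Q=\chi\circ Q$. The function $\chi_1$ vanishes above $z_2$. By (M3), except with probability $C/n$,

$$
D(\theta)=z_*+w_1\sum_{i=1}^n\chi_1(f(Y_i,\theta))+\sum_{j>\alpha n/2}w_j\chi(f_{(j)}(\theta)) \tag{15}
$$

for all $\theta$ near $\theta_0$. In the same way,

$$
\bar D_n(\theta)=z_*+nw_1E\chi_1(f(Y,\theta))+\sum_jw_j\tilde Q(\theta,u_j)+O(1/n),
$$

and this also holds for the derivatives in $\theta$. By (M1), $\chi_1(f(y,\theta))$ and its derivatives in $\theta$ are bounded.

Hence $\bar D_n$ converges with its derivatives to the function in (M4). So $\theta_n$ is well defined for large $n$, and $\theta_n\to\theta_0$. Hoeffding's inequality on a polynomial grid gives $D-\bar D_n=O_P((\log n/n)^{1/2})$ uniformly near $\theta_0$. By (M4), $|\hat\theta-\theta_n|\le n^{-1/5}$ with probability tending to one.

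*Conditions (A1)–(A3).* Take $\alpha_0=\alpha/2$ and $\lambda_n=1$. Let $U(Y,0)$ be the probability integral transform of $f(Y,\theta_n)$, randomized at atoms if there are any. Let $[z]$ be the point of $[\alpha/8,1-\alpha/8]$ nearest to $z$. With $\theta=\theta_n+ht$ put

$$
U(Y,t)=U(Y,0)+[G_\theta(f(Y,\theta))]-[U(Y,0)] .
$$

This variable is Lipschitz in $t$ with constant $Ch$. It equals $G_\theta(f(Y,\theta))$ whenever either of the two lies in a small neighbourhood of $I$. This gives (A1) and (A2).

On that range, $U(Y,t)-U(Y,s)=hg(U)\eta^T(t-s)+o(h)$ uniformly. Condition on $U(Y,s)$ and integrate over its values, which lie within $Ch$ of $u$. This gives (A3) with

$$
\kappa_t(u,y)=E[(g(u)|\eta^Tt|-y)_+\mid U=u].
$$

For bounded continuous $\zeta$, the same calculation gives the condition of Theorem 1(iii) with $\vartheta(u)=g(u)E[\zeta(Y)\eta\mid U=u]$.

*The expansion.* In (15), $\chi(f_{(j)}(\theta))=\tilde Q(\theta,U_{(j)}(t))$. Expand to second order in $\theta$ and to first order in $U_{(j)}(t)-U_{(j)}$, and use $\nabla\bar D_n(\theta_n)=0$. By (5) and Hoeffding's inequality, the errors are $O(he)$, $O(e(\log n/n)^{1/2})$, $O(h/n)$ and $o(h^2)$. All of them are $o(h^2)$. We obtain (14), where $S_h$ has the weights $w_j\partial_u\tilde Q(\theta_n,u_j)$ and

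$$
\frac{L_n}{\sqrt n}=w_1\sum_i\big\{\nabla_\theta\chi_1(f(Y_i,\theta_n))-E\nabla_\theta\chi_1(f(Y,\theta_n))\big\}+\sum_jw_j\big\{\nabla_\theta\tilde Q(\theta_n,U_{(j)})-\nabla_\theta\tilde Q(\theta_n,u_j)\big\}.
$$

Write $s(u)=\chi'(Q(\theta_0,u))$, which equals one for $u\ge\alpha$. At $\theta_0$ we have $\partial_u\tilde Q=s/g$ and $\nabla_\theta\tilde Q=s\mu$. Replace the quantile process by minus the empirical process, $W_n$ by $W$, and $\theta_n$ by $\theta_0$. This gives $L_n=n^{-1/2}\sum(\zeta(Y_i)-E\zeta)+o_P(1)$, with

$$
\zeta(Y)=\omega(1-s(U))\nabla_\theta f(Y,\theta_0)+\int_{[0,U)}(s\mu)'\,dW=\omega(1-s(U))\eta+\zeta_0(U).
$$

In the middle expression the first term is bounded and continuous. The second is a bounded function of $U$. It can be approximated in $L^2$ by continuous functions of $U$, and these do not affect $\vartheta$ because $E(\eta\mid U)=0$.

By Theorem 1, $S_{\delta_n}(t)/\delta_n^2+a_nt^TL_n$ therefore converges to a Gaussian process with variogram

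$$
\int\frac{s^2}{g^2}\kappa_t\,d\Pi+a^2\omega^2E\big[\{2s(U)(1-s(U))+(1-s(U))^2\}(\eta^Tt)^2\big]+a^2\operatorname{Var}\{t^T\zeta_0(U)\}.
$$

On $u<\alpha$ we have $\Pi(du,dy)=2a^2\omega^2du\,dy$. So the middle term equals $\int(1-s^2)g^{-2}\kappa_t\,d\Pi$, and the variogram is (10). Lemma 3 gives (ii).

The last term of (10) is a nonnegative quadratic form. Applying Lemma 2 to the first term, we see that $\Gamma\not\equiv0$ and that $\Gamma(2t)=4\Gamma(t)$ for all $t$ exactly when the weights are locally flat. Parts (i) and (iii) now follow from Lemma 1. **Q.E.D.**
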